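\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\iu}{\mathrm i}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dn}{\operatorname{dn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\Large\bf The optimal order of approximate Stein operators for linear combinations of gamma random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how far the order of a Stein operator with linear coefficients can be lowered when a small error is allowed. The targets are the finite or infinite linear combinations, with weights of either sign, of independent gamma variables of shape at least $\alpha>0$. For each $d\ge2$ we construct a target at Kolmogorov distance at least $d^{-C}e^{-\kappa(\alpha)d}$ from every integrable law that has such an operator of order at most $d$. Conversely, every target is within $e^{-\kappa(\alpha)d+C\sqrt d}$, in total variation, of a combination of $d$ gamma variables. Here $C$ depends only on $\alpha$, and $\kappa(\alpha)$ is an explicit elliptic integral. On the second Wiener chaos the optimal base is $e^{\kappa(1/2)}=4.3051\ldots$, and a generic element of the chaos attains it along a subsequence.
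\end{abstract}

\tableofcontents

\section{Introduction and overview}

\subsection{On Stein operators and their order}

Stein's method starts from an operator $\mathcal A$ such that $\E[\mathcal Af(F)]=0$ for many test functions $f$, where $F$ is the target. A convenient family consists of the differential operators with linear coefficients,
\begin{equation}\label{op}
\mathcal Af(x)=x\,A(\partial)f(x)-B(\partial)f(x),
\end{equation}
where $A\neq0$ and $B$ are real polynomials. The order of $\mathcal A$ is the larger of their degrees. The classical Gaussian and gamma operators have order one, and Gaunt's variance-gamma operator \cite{G} has order two.

Arras, Azmoodeh, Poly and Swan \cite{AAPS} showed that \eqref{op} is a Stein operator for an integrable variable $G$ when its characteristic function solves
\begin{equation}\label{ode}
A(\iu\xi)\phi_G'(\xi)=\iu B(\iu\xi)\phi_G(\xi).
\end{equation}
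They deduced an operator of order $d$ for each linear combination of $d$ independent gamma variables. This covers the finite rank elements of the second Wiener chaos and the projections of multivariate gamma vectors.

The order grows with the number of distinct weights, and the construction does not apply to targets of infinite rank, such as the Rosenblatt law. One may then use non-local operators \cite{AH}. Exact operators of least order have been discussed for other targets in \cite{GMS,AGG}. But Stein's method is a tool for approximation, so an operator for a law very close to the target is nearly as useful as an exact one. This suggests a question: what accuracy can be guaranteed with an operator \eqref{op} of order $d$, whatever the number of terms in the target?

The purpose of this paper is to answer this question up to a subexponential factor, when the shapes of the gamma variables are bounded below. The worst-case error decays geometrically in $d$, and we compute the ratio. The operators of \cite{AAPS} for sums of $d$ gamma variables achieve this ratio, and no other operators of the form \eqref{op} improve on it.

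\subsection{Gamma approximation and its extensions}

Replacing a sum of gamma variables by a single one goes back to Satterthwaite \cite{Sat}. Explicit Stein bounds for this approximation were recently obtained in \cite{BRSV}. Lindsay, Pilla and Basak \cite{LPB} match more moments by using mixtures of gamma laws. The work closest to ours is that of Hackmann and Kuznetsov \cite{HK}. They approximate a L\'evy exponent by Pad\'e approximants, obtained from Gaussian quadrature, and prove exponential convergence on compact sets. The same idea gives approximations of generalized gamma convolutions by finite sums of gamma variables \cite{FHK,H}. These results concern a fixed target and a specific scheme. We seek the best rate over all schemes, uniformly in the target and in a probability metric.

By \eqref{ode}, we must approximate $\phi_F'/\phi_F$ by a rational function, with weight $|\phi_F|$. The best known sharp rate of this kind is Halphen's constant $1/9.289\ldots$, which governs rational approximation of $e^{-x}$ on the half-line \cite{GR}. Our problem has an extra feature. The poles of $\phi_F'/\phi_F$ are chosen by an adversary, but each pole that is added also makes the weight smaller. The constant we find is the value of the resulting game.

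We use several classical ideas. The upper bound relies on multipoint Pad\'e approximants of Markov functions \cite{GL} and on the Mhaskar--Rakhmanov--Saff choice of an interval \cite{ST}. The lower bound uses a winding number argument in the spirit of Adamjan, Arov and Krein \cite{AAK}. The equilibrium equation is of the type that occurs in the $O(n)$ matrix model with $|n|>2$, where elliptic parametrizations are standard \cite{EK}. We prove what we need from these theories.

\section{Approximate Stein characterizations and main results}

\subsection{The optimal rate}

We consider random variables
\begin{equation}\label{F}
F=\sum_j\lambda_j(\gamma_j-\alpha_j),\qquad 0<\Var F=\sum_j\alpha_j\lambda_j^2<\infty .
\end{equation}
The sum is finite or countable, the weights $\lambda_j$ are real and non-zero, and the $\gamma_j$ are independent gamma variables with shapes $\alpha_j>0$ and unit scale. We have
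\begin{equation}\label{rF}
|\phi_F(\xi)|=\prod_j(1+\lambda_j^2\xi^2)^{-\alpha_j/2},\qquad
\frac{\phi_F'(\xi)}{\phi_F(\xi)}=\iu\, r_F(\iu\xi),\qquad
r_F(z)=\sum_j\frac{\alpha_j\lambda_j^2z}{1-\lambda_jz}.
\end{equation}

\begin{definition}
Let $\mathscr G_\alpha$ be the class of variables \eqref{F} with all $\alpha_j\ge\alpha$. Let $\mathscr L_d$ be the class of variables \eqref{F} with at most $d$ terms and arbitrary positive shapes. Let $\mathscr S_d$ be the class of integrable variables $G$ for which some operator \eqref{op} of order at most $d$ satisfies $\E[\mathcal Af(G)]=0$ for all Schwartz functions $f$.
\end{definition}

With $e_\xi(x)=e^{\iu\xi x}$ we have $\E[\mathcal Ae_\xi(G)]=-\iu A(\iu\xi)\phi_G'(\xi)-B(\iu\xi)\phi_G(\xi)$. Integrating against test functions of $\xi$ shows that the condition defining $\mathscr S_d$ is equivalent to \eqref{ode}. In particular $\mathscr L_d\subset\mathscr S_d$, by \eqref{rF}. The class $\mathscr S_d$ is much larger. For $d\ge3$ it contains, for instance, all beta and Student laws with finite mean.

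One may also use an operator that annihilates no probability law at all. We therefore measure directly how far the Stein identity is from holding, through the defect
\[
D(F,\mathcal A)=\sup_{\xi:\,A(\iu\xi)\ne0}\frac{|\E[\mathcal Ae_\xi(F)]|}{|A(\iu\xi)|}
=\sup_{\xi:\,A(\iu\xi)\ne0}|\phi_F(\xi)|\,\Big|r_F(\iu\xi)-\frac{B(\iu\xi)}{A(\iu\xi)}\Big| .
\]
This gives three errors, each non-increasing in $d$ and invariant under scaling of $F$:
\[
E_d^{\rm TV}(F)=\inf_{G\in\mathscr L_d}d_{\rm TV}(F,G),\qquad
E_d^{\rm Kol}(F)=\inf_{G\in\mathscr S_d}d_{\rm Kol}(F,G),
\]
\[
E_d^{\rm St}(F)=\inf_{\operatorname{order}(\mathcal A)\le d}\frac{D(F,\mathcal A)}{\sqrt{\Var F}} .
\]
Clearly $E_d^{\rm Kol}\le E_d^{\rm TV}$. The other two pairings of a distance with a class lie between these.

We now define the exponent. Let $\eta>0$ satisfy $\sinh^2\eta=\alpha/2$. Let $k\in(0,1)$ be the elliptic modulus whose complete integrals satisfy $\pi K/K'=2\eta$, and put $k'=\sqrt{1-k^2}$. Set
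\begin{equation}\label{kappa}
\kappa=\kappa(\alpha)=2\tanh\eta\int_0^K\cosh\Big(\frac{\eta t}K\Big)\dn(t,k)\,dt .
\end{equation}
The Fourier series $\dn t=\frac\pi{2K}\sum_{n\in\mathbb Z}\cos(n\pi t/K)/\cosh(n\pi K'/K)$ turns this into
\begin{equation}\label{series}
\kappa(\alpha)=\frac{\pi\alpha}{\sqrt{4+2\alpha}}\sum_{n\in\mathbb Z}\frac{(-1)^n\,\eta}{(\eta^2+\pi^2n^2)\cosh(\pi^2n/2\eta)} .
\end{equation}
All proofs are given in Section \ref{proofs}.

\begin{thm}[Optimal rate]\label{main}
For every $\alpha>0$ there is a constant $C$ such that, for all $d\ge2$ and for $E_d$ equal to any of $E_d^{\rm TV}$, $E_d^{\rm Kol}$, $E_d^{\rm St}$,
\[
d^{-C}e^{-\kappa(\alpha)d}\ \le\ \sup_{F\in\mathscr G_\alpha}E_d(F)\ \le\ e^{-\kappa(\alpha)d+C\sqrt d}.
\]
For large $d$, the lower bound is met by a symmetric combination of at most $d+4$ gamma variables, all of shape $\alpha$.
\end{thm}

The least order that guarantees an error $\varepsilon$ on all of $\mathscr G_\alpha$ is thus
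\[
\frac{\log(1/\varepsilon)}{\kappa(\alpha)}+O\big(\sqrt{\log(1/\varepsilon)}\big),\qquad\varepsilon\to0 .
\]

\begin{ex}
For chi-squared variables, $\alpha=1/2$ and $\eta=\log\frac{1+\sqrt5}2$. The terms $|n|\le1$ of \eqref{series} already give $\kappa=1.45981\ldots$ and $e^\kappa=4.3051\ldots$. For exponential variables, $\alpha=1$ and $e^\kappa=7.01\ldots$. As $\alpha\to0$ we have $\kappa(\alpha)\sim\pi\sqrt{\alpha/2}$. Hence no uniform geometric rate exists without a lower bound on the shapes.
\end{ex}

\begin{rem}
The theorem concerns the worst case, and particular targets can be approximated faster. The extremal targets have weights of both signs. We do not determine the best rate for positive weights only, nor for operators whose coefficients have degree two or more.
\end{rem}

From now on $\alpha$ is fixed. The letter $C$ denotes constants that depend only on $\alpha$ and may change from line to line. The threshold implicit in ``large'' also depends only on $\alpha$.

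\subsection{An equilibrium problem}

The map $\zeta(w)=\frac12(w^{-1}-w)$ sends the unit disc conformally onto the complement of $[-\iu,\iu]$ in the Riemann sphere. For $a_1,\dots,a_N\in(-1,1)$, put
\[
b(w)=\prod_{j=1}^N\frac{w-a_j}{1-a_jw},\qquad Q(w)=\prod_{j=1}^N\frac{1-a_j^2w^2}{1-a_j^2}.
\]
Expanding each factor gives
\begin{equation}\label{factor}
\prod_{j=1}^N\Big(1-\frac{2a_j}{1-a_j^2}\,\zeta(w)\Big)=w^{-N}b(w)Q(w).
\end{equation}
Both bounds in Theorem \ref{main} are governed by the quantity
\[
\log\frac{|Q(w)|^\alpha}{|b(w)|^2}=\sum_{j=1}^N\ell(w,a_j),\qquad
\ell(w,a)=\alpha\log\frac{|1-a^2w^2|}{1-a^2}+2\log\Big|\frac{1-aw}{w-a}\Big| .
\]
The next lemma solves the zero-sum game with payoff $\ell$.

\begin{lem}\label{game}
There are $a_0\in(0,1)$ and symmetric probability measures $\mu,\rho$ on $[-a_0,a_0]$ with the following properties. The density of $\mu$ is positive almost everywhere and at most $C(a_0^2-a^2)^{-1/2}$, the density of $\rho$ is bounded, and
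\begin{itemize}
\item[\bf(i)] $\int\ell(w,a)\,\mu(da)=\kappa$ for all $w\in[-a_0,a_0]$;
\item[\bf(ii)] $\int\ell(w,a)\,\rho(dw)\ge\kappa$ for all $a\in(-1,1)$;
\item[\bf(iii)] $\kappa_0:=\alpha\int\log\frac{1+a^2}{1-a^2}\,\mu(da)<\kappa$.
\end{itemize}
\end{lem}

The measure $\mu$ describes the hardest targets. The measure $\rho$ certifies that no other arrangement of weights is harder.

\subsection{A Fourier approach to lower bounds}

The degree of a rational function is its number of poles on the Riemann sphere, counted with multiplicity. The following inequality places no restriction on the poles or residues of the competitor $r$.

\begin{lem}\label{rational}
Let $a_1,\dots,a_N\in(-1,1)$ be distinct and non-zero, and let $q(z)=\prod_j(1-\lambda_jz)$ with $\lambda_j=2a_j/(1-a_j^2)$. For every rational function $r$ of degree at most $N-3$, the function $h=\alpha q'/q+r$ satisfies
\[
\mathcal I(h):=\int_{-1}^1\frac{|h(\iu\xi)|}{|q(\iu\xi)|^{\alpha}}\,d\xi\ \ge\
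\pi\alpha\bigg(\sum_{j=1}^N\frac{Q(a_j)^\alpha}{(1-|a_j|)^2\,b'(a_j)^2}\bigg)^{-1}.
\]
\end{lem}

For even $N$, let $a_j$ be the quantile of $\mu$ of order $(j-\frac12)/N$. With independent gamma variables of shape $\alpha$, define
\begin{equation}\label{FN}
F_N=\sum_{j=1}^N\frac{2a_j}{1-a_j^2}\,(\gamma_j-\alpha).
\end{equation}
These are the extremal targets. They remain hard to approximate after a fixed finite combination is added.

\begin{prop}\label{lower}
Let $H\in\mathscr L_m$ be independent of $F_N$, or let $H=0$ and $m=0$. There are $C$ and $N_0$, depending only on $\alpha$ and the law of $H$, such that for all even $N\ge N_0$ and $d\le N-m-3$,
\[
\min\big\{E_d^{\rm Kol}(H+F_N/N),\ E_d^{\rm St}(H+F_N/N)\big\}\ge N^{-C}e^{-\kappa N}.
\]
\end{prop}

\subsection{Operators of low order for sums of independent gamma}

We approximate $r_F$ by interpolating it at points $\pm\iu y_j$. The good choice of these points depends on the poles of the approximant, which in turn depend on the points. The next lemma chooses the points for given poles, and a fixed point argument closes the loop.

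\begin{lem}\label{nodes}
Let $N$ be large and $X\ge2$. To each $t\in[-1,1]^N$ one can associate numbers $0=y_0<y_1<\dots<y_{N-1}$, depending continuously on $t$, and a point $z_*$ with $|z_*|\le NX$ and $|\im z_*|\ge1/(CN)$, such that
\[
q(z)=\prod_{j=1}^N(1-t_jz),\qquad \omega(z)=\prod_{j=0}^{N-1}(z^2+y_j^2)
\]
satisfy
\[
\frac{|\omega(\iu\xi)|}{|q(\iu\xi)|^{2+\alpha}}\le(NX)^Ce^{-\kappa N}\,\frac{|\omega(z_*)|}{|q(z_*)|^2},\qquad |\xi|\le X .
\]
\end{lem}

\begin{prop}\label{upper}
Let $N$ be large, $X\ge2$ and $\Lambda\le1$. Suppose that $F\in\mathscr G_\alpha$ has variance at most one and more than $N$ distinct weights, all in $[-\Lambda,\Lambda]$. Then there is $G\in\mathscr L_N$, with the same variance and with weights in $[-\Lambda,\Lambda]$, such that
\[
|\phi_F(\xi)|\,|r_F(\iu\xi)-r_G(\iu\xi)|\le(NX)^Ce^{-\kappa N},\qquad|\xi|\le X .
\]
\end{prop}

\subsection{Application: multivariate gamma and the second Wiener chaos}

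\begin{ex}
Let $\Gamma$ be an $n$-variate gamma vector with characteristic function $\det(I-\iu\Sigma T)^{-\alpha}$, where $\Sigma$ is positive definite and $T=\operatorname{diag}(t_1,\dots,t_n)$. For its projections $F=\langle\lambda,\Gamma-\E\Gamma\rangle$, $\lambda\neq0$, \cite[Section 2.4]{AAPS} gives an exact operator of order at most $n$. Diagonalizing $\Sigma^{1/2}\operatorname{diag}(\lambda)\Sigma^{1/2}$ shows that $F$ has the law of an element of $\mathscr G_\alpha$. So order $(1+o(1))\kappa^{-1}\log(1/\varepsilon)$ suffices for accuracy $\varepsilon$, whatever $n$, $\Sigma$ and $\lambda$. The variables \eqref{FN} are projections with $\Sigma=I$, so this order cannot be lowered uniformly in $n$.
\end{ex}

Let $\mathcal H_2$ be the second Wiener chaos of an isonormal process on a separable infinite-dimensional Hilbert space, with the $L^2$ norm. Its non-zero elements are the variables \eqref{F} with all $\alpha_j=\frac12$. The extremal targets in Theorem \ref{main} depend on $d$, but in $\mathcal H_2$ a single target can be extremal infinitely often.

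\begin{cor}\label{chaos}
Let $E_d$ be $E_d^{\rm TV}$ or $E_d^{\rm Kol}$. Then
\[
\lim_{d\to\infty}\ \sup_{F\in\mathcal H_2\setminus\{0\}}E_d(F)^{1/d}=e^{-\kappa(1/2)}=\frac1{4.3051\ldots}.
\]
Moreover, $\limsup_dE_d(F)^{1/d}=e^{-\kappa(1/2)}$ for all $F$ in a dense $G_\delta$ subset of $\mathcal H_2$.
\end{cor}

\section{Proofs}\label{proofs}

We shall use the following consequence of integration by parts. Suppose two measures of equal mass on a compact interval have distribution functions that differ by at most one. Then, for every continuous $f$,
\begin{equation}\label{koksma}
\text{their integrals of $f$ differ by at most the total variation of $f$.}
\end{equation}

\begin{proof}[Proof of Lemma \ref{game}]
For $w,a\in(-1,1)$, put $p=\frac{1-w^2}{1+w^2}$ and $s=\frac{1-a^2}{1+a^2}$. Symmetrizing $\ell$ in either variable gives
\[
\tilde\ell(p,s)=(1+\alpha)\log\Big(1+\frac ps\Big)-\log\Big|1-\frac ps\Big|-\alpha\log(1+p).
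\]
We construct probability measures $\tilde\mu,\tilde\rho$ on $[k,1]$. The measures $\mu,\rho$ will be their symmetric lifts, with $a_0^2=(1-k)/(1+k)$. Note that $\cosh2\eta=1+\alpha$ and $2\cosh^2\eta=2+\alpha$.

\emph{Step 1: two holomorphic functions.} On $\mathbb C\setminus\{p\in\R:|p|\ge k\}$, with square roots positive at the origin, define
\[
\psi(p)=\frac\eta K\int_0^p\frac{du}{\sqrt{k^2-u^2}\sqrt{1-u^2}},\qquad
U(p)=\frac{\cosh(\eta+\psi)}{\sqrt{1-p^2}},\qquad W(p)=\frac{\sinh(\eta+\psi)}{\sqrt{k^2-p^2}} .
\]
The function $\psi$ is odd and bounded, and it increases from $0$ to $\eta$ on $[0,k]$. Since $\eta K'/K=\pi/2$, its boundary values from above are as follows. On $[k,1]$, $\psi=\eta+\iu y$, where $y=y(p)$ increases from $0$ to $\pi/2$. On $[1,\infty)$, $\psi=x+\iu\pi/2$, where $x=x(p)$ decreases from $\eta$ to $0$. The boundary values of $U$ and $W$ from above are therefore
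\[
\begin{array}{c|c|c}
 & k<p<1 & p>1\\ \hline
\sqrt{|1-p^2|}\;U(p) & \cosh2\eta\cos y+\iu\sinh2\eta\sin y & -\sinh(\eta+x)\\
\sqrt{|1-p^2|}\;U(-p) & \cos y & \sinh(\eta-x)\\
\sqrt{p^2-k^2}\;W(p) & -\cosh2\eta\sin y+\iu\sinh2\eta\cos y & -\cosh(\eta+x)\\
\sqrt{p^2-k^2}\;W(-p) & \sin y & \cosh(\eta-x)
\end{array}
\]
They are real outside $[k,1]$. By reflection, $U$ and $W$ extend holomorphically to $\mathbb C\setminus[k,1]$; the singularities at $-1$ and $-k$ are removable because the growth there is at most an inverse square root. Both functions are $O(1/p)$ at infinity. Also $U(0)=\cosh\eta$, $k'W(-1)=1$, and $k'W(p)=-(1+\alpha)+O(|p-1|^{1/2})$ near $1$.

\emph{Step 2: the measures.} Set
\[
S_\mu(p)=\frac1{2+\alpha}\Big(\frac1{1+p}-\frac{1+\alpha}{1-p}-\frac{2k'W(p)}{1-p^2}\Big),\qquad
S_\rho(p)=\frac1p-\frac{U(p)}{p\cosh\eta}.
\]
By Step 1, the poles at $\pm1$ and at $0$ cancel. So both functions are holomorphic off $[k,1]$, grow at most like inverse square roots at $k$ and $1$, and are equivalent to $1/p$ at infinity. By Cauchy's formula they equal $\int(p-s)^{-1}\tilde\mu(ds)$ and $\int(p-s)^{-1}\tilde\rho(ds)$, for measures of mass one with densities $-\pi^{-1}\im S(p+\iu0)$. These densities are
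\[
\frac{d\tilde\mu}{dp}=\frac{2k'\tanh\eta\,\cos y}{\pi(1-p^2)\sqrt{p^2-k^2}},\qquad
\frac{d\tilde\rho}{dp}=\frac{2\sinh\eta\,\sin y}{\pi p\sqrt{1-p^2}} ,
\]
and they are positive on $(k,1)$. We have $\cos y=O(\sqrt{1-p})$, and $|dp/dw|$ is comparable to $\sqrt{1-p}$. The lifts $\mu,\rho$ therefore satisfy the stated density bounds.

\emph{Step 3: the potentials.} The functions
\[
I(p)=\int\tilde\ell(p,s)\,\tilde\mu(ds)\quad(p\ge0),\qquad J(s)=\int\tilde\ell(p,s)\,\tilde\rho(dp)\quad(s>0)
\]
are continuous, and $I(0)=0$. Away from $k$ and $1$,
\begin{align*}
I'(p)&=-(1+\alpha)S_\mu(-p)-\re S_\mu(p)-\frac\alpha{1+p}
=\frac{2k'\big[\re W(p)+(1+\alpha)W(-p)\big]}{(2+\alpha)(1-p^2)},\\
J'(s)&=-(1+\alpha)S_\rho(-s)-\re S_\rho(s)-\frac\alpha s
=\frac{\re U(s)-(1+\alpha)U(-s)}{s\cosh\eta}.
\end{align*}
By the table, both derivatives vanish on $(k,1)$. Elsewhere the addition formulas give
\[
I'(p)=\frac{2k'\tanh\eta\,\cosh(\eta-\psi)}{(1-p^2)\sqrt{k^2-p^2}}\quad(p<k),\qquad
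I'(p)=\frac{2k'\tanh\eta\,\sinh(\eta-x)}{(1-p^2)\sqrt{p^2-k^2}}<0\quad(p>1),
\]
\[
J'(s)=-\frac{2\sinh\eta\,\sinh(\eta-\psi)}{s\sqrt{1-s^2}}<0\quad(s<k).
\]
Substitute $p=k\operatorname{sn}\theta$, so that $\psi=\eta\theta/K$, and use $k'/\dn\theta=\dn(K-\theta)$. This gives
\[
I(k)=2\tanh\eta\int_0^K\cosh\big(\eta(1-\theta/K)\big)\dn(K-\theta)\,d\theta=\kappa ,
\]
which proves (i). By Fubini's theorem, the constant value of $J$ on $[k,1]$ is also $\kappa$. As $J$ decreases on $(0,k)$, (ii) follows. Finally, $\kappa_0=\alpha\int\log(1/s)\,\tilde\mu(ds)=I(\infty)<I(1)=\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rational}]
If $r$ has a pole on $[-\iu,\iu]$, the integral is infinite. Otherwise, let $\tilde b$ be $w^2$ times the Blaschke product whose zeros are the poles of $r\circ\zeta$ in the disc. Its degree is at most $N-1$. By \eqref{factor},
\[
\Phi:=(h\circ\zeta)\,\zeta'\,b\,\tilde b\,Q^{-\alpha}
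=\Big[\alpha\Big(\frac{b'}b+\frac{Q'}Q-\frac Nw\Big)+(r\circ\zeta)\zeta'\Big]b\,\tilde b\,Q^{-\alpha}.
\]
This function is holomorphic near the closed disc, and $\Phi(a_j)=\alpha b'(a_j)\tilde b(a_j)Q(a_j)^{-\alpha}$. On the unit circle, $|b|=|\tilde b|=1$ and $|Q|=|q\circ\zeta|$, and $\zeta$ covers $[-\iu,\iu]$ twice. So $\oint|\Phi|\,|dw|=2\mathcal I(h)$, and Cauchy's formula gives
\begin{equation}\label{cauchy}
|\tilde b(a_j)|\le\frac{\mathcal I(h)}{\pi\alpha}\,\frac{Q(a_j)^\alpha}{(1-|a_j|)\,|b'(a_j)|}.
\end{equation}

Now write
\[
\frac{\tilde b(w)}{b(w)}=g(w)+\sum_{j=1}^N\frac{\tilde b(a_j)}{b'(a_j)(w-a_j)},
\]
with $g$ holomorphic near the closed disc. On the circle, $\tilde b/b$ has modulus one and negative winding number. If the sum had modulus less than one on the whole circle, $g$ would have the same negative winding number, which is impossible. Hence
\[
\sum_{j=1}^N\frac{|\tilde b(a_j)|}{|b'(a_j)|(1-|a_j|)}\ge1 .
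\]
Inserting \eqref{cauchy} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
In this proof, constants may depend on $H$. By scale invariance we work with $F=NH+F_N$. Let $a_j$ be as in \eqref{FN} and $q$ as in Lemma \ref{rational}. The weights $\lambda_j$ of $F_N$ are bounded and sum to zero, so $r_{F_N}=-\alpha q'/q$. By \eqref{rF},
\begin{equation}\label{phiF}
|\phi_F(\xi)|\ge N^{-C}|q(\iu\xi)|^{-\alpha},\qquad|\xi|\le1 .
\end{equation}

\emph{Step 1: the Stein defect.} An interval of length $u$ has $\mu$-measure at most $C\sqrt u$. So the $a_j$ are separated by at least $u_N=1/(CN^2)$. Fix $j$, and let $f(a)$ be $\ell(a_j,a)$ with $|a_j-a|$ replaced by $\max(|a_j-a|,u_N)$. Then $f\le\ell(a_j,\cdot)$, with equality at $a_n$ for $n\neq j$. Both $|f(a_j)|$ and the total variation of $f$ on $[-a_0,a_0]$ are at most $C\log N$. By \eqref{koksma} and Lemma \ref{game}(i),
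\[
\log\frac{Q(a_j)^\alpha}{b'(a_j)^2}\le\sum_{n\ne j}\ell(a_j,a_n)+C\le N\int f\,d\mu+C\log N\le\kappa N+C\log N .
\]

Let $\mathcal A$ be an operator \eqref{op} of order at most $d$, and put $h=B/A-r_F$. Then $h=\alpha q'/q+r$, where $r=B/A-r_{NH}$ has degree at most $d+m\le N-3$. Lemma \ref{rational} gives
\begin{equation}\label{Ih}
\mathcal I(h)\ge N^{-C}e^{-\kappa N}.
\end{equation}
Together with \eqref{phiF} and $\Var F\le CN^2$, this proves the bound on $E_d^{\rm St}$.

\emph{Step 2: the Kolmogorov distance.} Let $G\in\mathscr S_d$, with operator $\mathcal A$, and put $\varepsilon=d_{\rm Kol}(F,G)$. We may assume $\varepsilon\le e^{-\kappa N}$. Chernoff's bound gives $\mathbb P(|F|\ge T)\le e^{-2\kappa N}$ for some $T\le CN^2$. Integrating by parts on $(-T,T]$, we get
\[
|\phi_F(\xi)-\phi_G(\xi)|\le\delta:=(2T+4)\varepsilon+2e^{-2\kappa N},\qquad|\xi|\le1 .
\]
On the other hand, by \eqref{koksma},
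\[
|q(\iu\xi)|^\alpha\le|q(\iu)|^\alpha=\prod_j\Big(\frac{1+a_j^2}{1-a_j^2}\Big)^\alpha\le Ce^{\kappa_0N},\qquad|\xi|\le1 .
\]
Since $\kappa_0<\kappa$, \eqref{phiF} shows that $\delta\le|\phi_F|/2$ on $[-1,1]$ for large $N$. There the principal logarithm $L=\log(\phi_G/\phi_F)$ is continuously differentiable and satisfies
\[
|L(\xi)|\le N^C\delta\,|q(\iu\xi)|^\alpha .
\]
By \eqref{ode}, $L'(\xi)=\iu h(\iu\xi)$. In particular $h$ has no pole on $[-\iu,\iu]$.

The real and imaginary parts of $L'$ are rational functions of degree at most $4N$. We can therefore split $[-1,1]$ into at most $CN$ intervals, of length at most $1/N$, on which $\re L$ and $\im L$ are monotone. On each of them $\int|L'|\le4\sup|L|$, and $|q(\iu\xi)|^\alpha$ varies by a bounded factor. Summing over the intervals gives $\mathcal I(h)\le N^C\delta$. By \eqref{Ih}, $\delta\ge N^{-C}e^{-\kappa N}$, and the same then holds for $\varepsilon$ with a larger $C$.
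\end{proof}

\begin{proof}[Proof of Lemma \ref{nodes}]
\emph{Step 1: an interval and a potential.} Let $c$ be the largest number in $(0,X]$ such that
\begin{equation}\label{mrs}
(2+\alpha)\sum_{j=1}^Np_j\ge\alpha N,\qquad p_j=(1+c^2t_j^2)^{-1/2}.
\end{equation}
The sum is strictly decreasing in $c$ unless $t=0$. It follows that $c$ depends continuously on $t$. Moreover $c\ge\min(2,2/\alpha)$, and \eqref{mrs} is an equality if $c<X$. Define $a_j\in(-1,1)$ by $ct_j=2a_j/(1-a_j^2)$. Then $p_j=(1-a_j^2)/(1+a_j^2)$, so $1-a_j^2\ge1/(1+X)$.

Write $z=c\zeta(w)$ with $|w|\le1$. By \eqref{factor}, $q(z)=w^{-N}b(w)Q(w)$. Define
\[
V(z)=(2+\alpha)\log|Q(w)|-2N\log|w| .
\]
This function is continuous on $\mathbb C$, harmonic off $[-\iu c,\iu c]$, and equal to $2N\log|z|+O(1)$ at infinity. Its inward normal derivative at $w=e^{\iu\vartheta}$ is
\[
\beta(\vartheta)=2N+(2+\alpha)\sum_j\re\frac{2a_j^2e^{2\iu\vartheta}}{1-a_j^2e^{2\iu\vartheta}}\ \ge\ 2N-(2+\alpha)\sum_j(1-p_j)\ \ge\ 0,
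\]
by \eqref{mrs}. It is strictly positive when $\cos\vartheta\ne0$, and it is at most $CNX$. Therefore
\[
V(z)=V_0+\int\log|z-\iu y|\,\nu(dy),
\]
where $V_0$ is a constant and $\nu$ is the image of $\beta(\vartheta)\,d\vartheta/2\pi$ under $\vartheta\mapsto c\sin\vartheta$. The measure $\nu$ is symmetric, has mass $2N$, and has positive density on $(-c,c)$. It gives mass at most $CNX\sqrt{u/c}$ to an interval of length $u$.

Define $y_j\ge0$ by $\nu([0,y_j])=j$. These numbers depend continuously on $t$. By \eqref{koksma},
\begin{equation}\label{disc}
\big|\log|\omega(z)|-V(z)+V_0\big|\le2\log\Big(1+\frac{2c}{\operatorname{dist}(z,[-\iu c,\iu c])}\Big).
\end{equation}

\emph{Step 2: the imaginary axis.} We claim that
\begin{equation}\label{Vq}
V(\iu\xi)\le(2+\alpha)\log|q(\iu\xi)|,\qquad|\xi|\le X .
\end{equation}
For $|\xi|\le c$ this is an equality. If $c<|\xi|\le X$, then $w=\pm\iu v$ with $0<v<1$. We compute
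\[
v\frac d{dv}\log\Big|\frac{\iu v-a_j}{1-\iu a_jv}\Big|=\frac{1-a_j^4}{1+a_j^4+a_j^2(v^2+v^{-2})}\le p_j .
\]
Hence $\log|b(\pm\iu v)|\ge\sum_jp_j\log v$. Since \eqref{mrs} is now an equality,
\[
V-(2+\alpha)\log|q|=\alpha N\log v-(2+\alpha)\log|b(\pm\iu v)|\le0 ,
\]
which proves \eqref{Vq}.

Take $\delta=c(NX)^{-2}$. The bound on the $\nu$-measure of intervals gives
\[
V(\iu\xi+\delta)-V(\iu\xi)=\frac12\int\log\Big(1+\frac{\delta^2}{(\xi-y)^2}\Big)\nu(dy)\le CNX\sqrt{\delta/c}=C .
\]
All zeros of $\omega$ are imaginary, so $|\omega(\iu\xi)|\le|\omega(\iu\xi+\delta)|$. Using \eqref{disc} at $\iu\xi+\delta$ and then \eqref{Vq}, we obtain
\begin{equation}\label{axis}
\frac{|\omega(\iu\xi)|}{|q(\iu\xi)|^{2+\alpha}}\le(NX)^Ce^{-V_0},\qquad|\xi|\le X .
\end{equation}

\emph{Step 3: the point $z_*$.} For large $N$ and $|u|\le a_0$ we have $|u+\iu/N|\le(1+a_0)/2$. On the disc of that radius, the functions $\log|1\pm aw|$ are Lipschitz in $w$, uniformly in $a\in(-1,1)$. Since $\rho$ has a bounded density,
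\[
\int\log\Big(1+\frac1{N^2(u-a)^2}\Big)\rho(du)\le\frac CN .
\]
Lemma \ref{game}(ii) therefore gives $\int\ell(u+\iu/N,a)\,\rho(du)\ge\kappa-C/N$ for every $a\in(-1,1)$. Sum this over $a=a_1,\dots,a_N$. We find a point $w_*=u+\iu/N$ with $|u|\le a_0$ such that $z_*=c\zeta(w_*)$ satisfies
\[
V(z_*)-2\log|q(z_*)|=\sum_j\ell(w_*,a_j)\ge\kappa N-C .
\]
We have $|z_*|\le NX$, $|\im z_*|\ge c/N$ and $\operatorname{dist}(z_*,[-\iu c,\iu c])\ge c/C$. So \eqref{disc} gives $|\omega(z_*)|/|q(z_*)|^2\ge e^{\kappa N-V_0-C}$. Comparing with \eqref{axis} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Let $\tau=\sum_j\alpha_j\lambda_j^2\delta_{\lambda_j}$. This measure has mass at most one and more than $N$ atoms, and $r_F(z)=\int\frac z{1-\lambda z}\,\tau(d\lambda)$.

\emph{Step 1: a fixed point.} For $t\in[-1,1]^N$, let the $y_j$ be given by Lemma \ref{nodes}, and put $\Omega(\lambda)=\prod_{j=1}^{N-1}(1+y_j^2\lambda^2)$. The monic orthogonal polynomial $\Pi$ of degree $N$ for the measure $\tau/\Omega$ has $N$ simple zeros in $(-\Lambda,\Lambda)$. Listed in increasing order, they depend continuously on $t$. By Brouwer's theorem we can choose $t$ so that
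\[
\Pi(\lambda)=\prod_{j=1}^N(\lambda-t_j),\qquad t_1<\dots<t_N .
\]
Let $q$, $\omega$ and $z_*$ correspond to this $t$.

Each of the $N+1$ components of $\R\setminus\{t_1,\dots,t_N\}$ contains an atom of $\tau$. Indeed, suppose one does not, and divide $\Pi^2$ by the one or two linear factors that vanish at its endpoints. The quotient has constant sign $\tau$-almost everywhere and does not vanish $\tau$-almost everywhere, which contradicts orthogonality. Now match each positive $t_j$ with an atom in the component to its right, and each negative $t_j$ with an atom in the component to its left. These atoms are distinct weights of $F$, each of larger modulus than its partner and with shape at least $\alpha$. By \eqref{rF},
\begin{equation}\label{weight}
|\phi_F(\xi)|\le|q(\iu\xi)|^{-\alpha}.
\end{equation}

\emph{Step 2: quadrature.} Gaussian quadrature for $\tau/\Omega$ provides a positive measure $\tau'$ on $\{t_1,\dots,t_N\}$ such that
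\[
\int\frac P\Omega\,d\tau=\int\frac P\Omega\,d\tau'\qquad\text{for all polynomials $P$ with }\deg P\le2N-1 .
\]
Taking $P=\Omega$ shows that $\tau$ and $\tau'$ have the same mass. For non-real $z$ we have $\Omega(1/z)/\Pi(1/z)^2=\omega(z)/q(z)^2$. We may thus take
\[
P(\lambda)=\frac z{1-\lambda z}\Big(\Omega(\lambda)-\frac{\omega(z)}{q(z)^2}\Pi(\lambda)^2\Big).
\]
For a finite positive measure $\sigma$ on $[-1,1]$, write $R_\sigma(z)=\int\frac z{1-\lambda z}\,\sigma(d\lambda)$ and let $|\sigma|$ be its mass. We obtain
\begin{equation}\label{error}
R_\tau(z)-R_{\tau'}(z)=\frac{\omega(z)}{q(z)^2}\,R_\sigma(z),\qquad\sigma=\frac{\Pi^2}\Omega\,\tau .
\end{equation}
Every such measure satisfies
\[
\frac{|\im z|}{(1+|z|)^2}\,|\sigma|\le|R_\sigma(z)|\le\frac{|z|^2}{|\im z|}\,|\sigma| ,
\]
where the lower bound comes from the imaginary part. Evaluating \eqref{error} at $z_*$ therefore gives $|\sigma|\le(NX)^C|q(z_*)|^2/|\omega(z_*)|$. Evaluating it at $\iu\xi$ with $|\xi|\le X$, and using \eqref{weight} and Lemma \ref{nodes}, gives
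\[
|\phi_F(\xi)|\,|R_\tau(\iu\xi)-R_{\tau'}(\iu\xi)|\le X|\sigma|\,\frac{|\omega(\iu\xi)|}{|q(\iu\xi)|^{2+\alpha}}\le(NX)^Ce^{-\kappa N}.
\]
If some $t_j$ is zero, move this atom of $\tau'$ slightly. By continuity the bound persists with a larger $C$. Let $G$ have weights $t_j$ and shapes $\tau'(\{t_j\})/t_j^2$. Then $r_G=R_{\tau'}$ and $\Var G=\Var F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The three errors are non-increasing in $d$ and at most one (for $E_d^{\rm St}$, take $A=1$ and $B=0$). So it suffices to treat large $d$. The lower bounds follow from Proposition \ref{lower}, with $H=0$ and $N$ the even number in $\{d+3,d+4\}$. We turn to the upper bounds.

\emph{Step 1: normalization.} Let $F\in\mathscr G_\alpha$. Merge equal weights, and order the weights so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. If there are at most $d$ of them, all errors vanish. Otherwise, set $m=\lceil\sqrt d\rceil$, $N=d-m$ and $M=\alpha m$. Write $F=F'+F''$, where $F'$ consists of the first $m$ terms. Put $\Lambda=|\lambda_m|$ and
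\[
Y=\Lambda\sum_{j\le m}\operatorname{sign}(\lambda_j)(\gamma_j-\alpha_j).
\]
Gamma laws are self-decomposable, so $F'$ has the law of $Y$ plus an independent variable. Rescale $F$ so that $\Var(Y+F'')=1$. Then $\Var F\ge1$ and $\Lambda^2\le1/M\le1$.

Apply Proposition \ref{upper} to $F''$, with $X=\exp(2\kappa\sqrt d/\alpha)$. Let $G''$ be the resulting variable, taken independent of $F'$ and $Y$. Our approximant is
\[
G=F'+G''\in\mathscr L_d .
\]
Put $Z_1=Y+F''$ and $Z_2=Y+G''$, with characteristic functions $\phi_1,\phi_2$. Then $d_{\rm TV}(F,G)\le d_{\rm TV}(Z_1,Z_2)$ and $|\phi_F|\le|\phi_1|\le|\phi_{F''}|$. Since $N=d-O(\sqrt d)$ and $\log X=O(\sqrt d)$, there is a number $\varepsilon=e^{-\kappa d+C\sqrt d}<1$ such that
\begin{equation}\label{low}
|\phi_1(\xi)|\,|r_{F''}(\iu\xi)-r_{G''}(\iu\xi)|\le\varepsilon/X,\qquad|\xi|\le X .
\end{equation}

Both $Z_1$ and $Z_2$ have variance one and weights of modulus at most $M^{-1/2}$. For such weights, concavity gives $\log(1+\lambda^2\xi^2)\ge M\lambda^2\log(1+\xi^2/M)$. Hence $|\phi_n(\xi)|\le(1+\xi^2/M)^{-M/2}$ for $n=1,2$. By the choice of $X$, for large $d$,
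\begin{equation}\label{high}
\sup_{|\xi|\ge X}|\xi\,\phi_n(\xi)|+\int_{|\xi|\ge X}|\phi_n(\xi)|\,d\xi\le3X\Big(\frac{\sqrt M}X\Big)^M\le e^{-\kappa d}.
\end{equation}

\emph{Step 2: the Stein defect.} Let $\mathcal A$ be the operator of $G$, so that $B/A=r_G$. We have $r_F-r_G=r_{F''}-r_{G''}$, and this function has modulus at most $2|\xi|$ at $\iu\xi$. So \eqref{low} and \eqref{high} give $D(F,\mathcal A)\le\varepsilon+2e^{-\kappa d}$.

\emph{Step 3: total variation.} Write $\phi_2=\phi_1e^L$ with $L(0)=0$, so that $|L'(\xi)|=|r_{F''}(\iu\xi)-r_{G''}(\iu\xi)|$. Both $|\phi_1|$ and $|\phi_2|$ decrease with $|\xi|$. Integrating \eqref{low} thus gives $|\phi_1L|\le\varepsilon$ on $[-X,X]$. Fix $\xi$ in this interval.

If $|\phi_1(\xi)|\ge\varepsilon$, then $|L(\xi)|\le1$, and so $|\phi_2(\xi)-\phi_1(\xi)|\le2\varepsilon$. If $|\phi_1(\xi)|<\varepsilon$, there is $\xi_0$ with $|\xi_0|<|\xi|$ and $|\phi_1(\xi_0)|=\varepsilon$. The first case then gives $|\phi_2(\xi)|\le|\phi_2(\xi_0)|\le3\varepsilon$. In both cases $|\phi_1(\xi)-\phi_2(\xi)|\le4\varepsilon$.

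By \eqref{high} and Fourier inversion, the densities of $Z_1$ and $Z_2$ differ everywhere by at most $2X\varepsilon+e^{-\kappa d}$. Finally, $-\log(1-u)-u\le u^2$ for $|u|\le\frac12$, so $\E e^{\pm Z_n/2}\le e^{1/4}$ and $\mathbb P(|Z_n|>2\kappa d)\le3e^{-\kappa d}$. Therefore
\[
d_{\rm TV}(Z_1,Z_2)\le4\kappa d\,(2X\varepsilon+e^{-\kappa d})+6e^{-\kappa d}\le e^{-\kappa d+C\sqrt d}.
\]
This bounds $E_d^{\rm TV}(F)$, and hence also $E_d^{\rm Kol}(F)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{chaos}]
Take $\alpha=\frac12$. Non-zero elements of $\mathcal H_2$ belong to $\mathscr G_{1/2}$, and $F_N$ can be realized in $\mathcal H_2$ by taking each $\gamma_j$ to be half a squared standard Gaussian. The first claim thus follows from Theorem \ref{main}.

Non-zero elements of $\mathcal H_2$ have continuous distribution functions. Convergence in $L^2$ to such an element therefore implies convergence in Kolmogorov distance, and $E_d^{\rm Kol}$ is continuous on $\mathcal H_2\setminus\{0\}$. It follows that the sets
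\[
\mathcal O_n=\big\{F\ne0:\ E_d^{\rm Kol}(F)>e^{-(\kappa+1/n)d}\text{ for some }d\ge n\big\}
\]
are open. Let $H\in\mathcal H_2$ have finite rank $m$, and realize $F_N$ in $\mathcal H_2$ independently of $H$. Since $\Var F_N\le CN$, we have $H+F_N/N\to H$ in $L^2$. Proposition \ref{lower}, with $d=N-m-3$, shows that $H+F_N/N\in\mathcal O_n$ for large even $N$. Elements of finite rank are dense, so each $\mathcal O_n$ is dense.

By Baire's theorem, $\bigcap_n\mathcal O_n$ is a dense $G_\delta$. On this set $\limsup_dE_d^{\rm Kol}(F)^{1/d}\ge e^{-\kappa}$. The inequality $E_d^{\rm Kol}\le E_d^{\rm TV}$ and the upper bound of Theorem \ref{main} complete the proof.
\end{proof}

\end{document}
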